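# Exact, global and tuning-free extremum seeking of generalized Nash equilibria in monotone games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of variational generalized Nash equilibria from measured cost and constraint values. The games are merely monotone, with convex coupling constraints, locally Lipschitz gradients and a nonempty bounded Karush–Kuhn–Tucker (KKT) set. For such games, Krilašević and Grammatico obtained semi-global practical stability, on a restricted domain and after tuning three parameters. We construct a finite-dimensional, time-invariant hybrid algorithm, with no game-dependent parameter, that achieves uniform global asymptotic stability and is structurally robust. The nominal (undithered) decisions have no steady-state error. The algorithm needs a common clock and one scalar message from each agent to a coordinator per probing round. For bounded initial conditions and arbitrary measurement errors of sufficiently small size $\delta$, the KKT residual is $O(t^{-1/2}\log t+\delta^{1/4}\log^{1/2}(1/\delta))$. A variant in which the agents send no messages remains exact, and is semi-global in a single gain.

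## 1 Introduction

Agents that share a power grid, a communication channel or a production facility are coupled through both their costs and their constraints. A natural operating point for such a system is a generalized Nash equilibrium (GNE) [2]. Often no model is available, so the agents must find this point from measured values alone. An algorithm that stays in the loop indefinitely should then be unbiased, recover from any state, and tolerate small measurement errors.

*Literature review:* Extremum seeking estimates gradients by dithering the decisions [3]. It has been extended to Nash games [4], hybrid systems [5], strongly monotone games with coupling constraints [6], and merely monotone games with coupling constraints [1]. These averaging-based results give local or semi-global practical stability. For a single cost function under growth conditions, Abdelgalil and Poveda [7] obtain global stability, which is still practical.

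The bias can be removed when the optimal cost is known [8], or by letting the dither vanish [9]. A diminishing dither is applied to games with equality constraints in [10]. Vanishing schedules also underlie payoff-based learning in monotone games without coupling constraints [11], [12], and in strongly monotone games with linear coupling constraints [13]. A vanishing schedule, however, gives up uniformity in the initial time, and the gradient estimator amplifies persistent measurement errors without bound. Melis, Sanfelice and Marconi [14] establish such a trade-off for direct search: vanishing steps are not robust, and their robust modification is only practically stable. Recent exact methods for merely monotone games with nonlinear coupling constraints, such as [15], [16], use gradients. We know of no earlier zeroth-order algorithm for this class that is exact, uniformly globally stable and robust.

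*Contribution:* Under the assumptions of Section 2, we prove the following results.

- We give a separable, radially unbounded Lyapunov function that does not involve the unknown equilibrium. It yields globally stable, projection-free full-information dynamics (Theorem 1).
- We give a zeroth-order algorithm in which only the coordinator transmits. It is asymptotically stable for every gain and every dither bound. Its basin of attraction contains any given compact set if the gain is small (Theorem 2).
- With one scalar message per agent and round, we obtain uniform global asymptotic stability and structural robustness without tuning (Theorem 3). For bounded initial conditions, we bound the convergence rate and the effect of small measurement errors (Theorem 4).

*Comparison with [1]:* The main theorem of [1, §4] requires amplitudes and two time scales that depend on the game, the initial set and the desired accuracy. It also requires strictly positive initial multipliers, an isolation assumption on the solutions, and the gradients of the constraints. Theorem 3 removes these requirements and replaces semi-global practical stability by uniform global asymptotic stability.

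In exchange, our agents dither in turns on a common clock, and in Theorem 3 they also send scalar messages. As in [1], stability concerns the nominal decisions. The applied decisions remain dithered, which is unavoidable (Remark 2), and they may violate the constraints.

Several ingredients are borrowed. We dualize with Rockafellar's augmented Lagrangian [17]. Our Lyapunov function adapts to unbounded decision spaces the one for Smith's dynamics in monotone population games [18], [19]. The same descent mechanism appears for monotone complementarity problems in [20], and product terms are used to bound level sets in [21]. The main new ingredients are a descent test built from measured values and a dither amplitude that revisits every scale with bounded gaps.

*Notation:* $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, and $\|\cdot\|_{\mathcal S}$ is the distance to a set $\mathcal S$. The closed unit ball is $\mathbb B$, the unit circle is $\mathbb S^1$, and $\mathbf e_k$ is the $k$-th basis vector. The positive part $[\cdot]_+$, minima and inequalities act componentwise on vectors.

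We use hybrid systems in the sense of [22]:
$$\dot\phi=f(\phi),\quad \phi\in\mathcal C,\qquad\qquad \phi^+\in G(\phi),\quad \phi\in\mathcal D .$$
Solutions are indexed by time $t$ and jump count $j$. The *hybrid basic conditions* hold if $\mathcal C$ and $\mathcal D$ are closed, $f$ is continuous on $\mathcal C$, and $G$ is outer semicontinuous, locally bounded and nonempty on $\mathcal D$.

**Definition 1 (UGAS).** A compact set $\mathcal S$ is uniformly globally asymptotically stable if all maximal solutions are complete and, for some $\beta\in\mathcal{KL}$, satisfy
$$\|\phi(t,j)\|_{\mathcal S}\le\beta(\|\phi(0,0)\|_{\mathcal S},t+j).\tag{1}$$

**Definition 2 (Structural robustness).** A system that renders $\mathcal S$ UGAS is structurally robust if, for every compact $K$ and $v>0$, there is $\bar e>0$ with the following property. For every measurable disturbance with $\sup\|e\|\le\bar e$, the solutions from $K$ of
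$$\dot\phi=f(\phi+e)+e,\ \ \phi+e\in\mathcal C,\qquad \phi^+\in G(\phi+e)+e,\ \ \phi+e\in\mathcal D$$
satisfy (1) with $v$ added to the right-hand side.

**Fact 1** ([22, Prop. 7.5, Thm. 7.12, Lem. 7.20]). *Let the hybrid basic conditions hold, let all maximal solutions be complete, and let $\mathcal S$ be a compact set that no solution leaves. If the solutions from a neighborhood of $\mathcal S$ converge to it uniformly, then $\mathcal S$ is asymptotically stable. If, in addition, every maximal solution converges to $\mathcal S$, then $\mathcal S$ is UGAS and the system is structurally robust.*

## 2 Generalized Nash equilibrium problem

Each agent $i\in\{1,\dots,N\}$ chooses $u_i\in\mathbb R^{m_i}$ in order to solve
$$\min_{u_i}\ J_i(u_i,u_{-i})\quad\text{subject to}\quad g(u)\le0,$$
where $u=\operatorname{col}(u_1,\dots,u_N)\in\mathbb R^m$ and $g:\mathbb R^m\to\mathbb R^q$. A GNE is a point that solves all $N$ problems simultaneously. The pseudogradient is $F(u)=\operatorname{col}\big((\nabla_{u_i}J_i(u))_i\big)$.

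**Standing Assumption 1 (Regularity).** Each $J_i$ is continuous, and is convex and differentiable in $u_i$. Each component of $g$ is convex and differentiable. The maps $F$ and $\nabla g$ are locally Lipschitz.

**Standing Assumption 2 (Monotonicity).** $\langle u-u',F(u)-F(u')\rangle\ge0$ for all $u,u'\in\mathbb R^m$.

We seek the KKT set
$$\mathcal A=\big\{(u,\lambda):\ F(u)+\nabla g(u)^\top\lambda=0,\ \ \lambda\ge0,\ \ g(u)\le0,\ \ \lambda^\top g(u)=0\big\}.$$
The $u$-components of its points are variational GNEs. Under Slater's condition, every variational GNE arises in this way [2].

**Standing Assumption 3 (Solutions).** The set $\mathcal A$ is nonempty and bounded.

Local Lipschitz continuity and boundedness are not listed as assumptions in [1], but both are needed there. The first is used in its Appendices A and E, and its theorems place $\mathcal A$ inside a compact set.

In the zeroth-order setting, agent $i$ measures only the value of $J_i$, and a coordinator measures only the value of $g$. Both values are taken at the decision currently applied.

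## 3 Full-information generalized Nash equilibrium seeking

### 3.1 Projection-free dynamics

Let $n=m+q$ and $x=\operatorname{col}(u,\lambda)\in\mathbb R^n$, with no sign restriction on $\lambda$. Following [17], define
$$H(x)=\tfrac12\|[\lambda+g(u)]_+\|^2-\tfrac12\|\lambda\|^2 .$$
We give agent $i$ the cost $\tilde J_i=J_i+H$. The coordinator acts as player $0$, with decision $\lambda$ and cost $\tilde J_0=-H$. This unconstrained game has the pseudogradient
$$T(x)=\begin{bmatrix}F(u)+\nabla g(u)^\top[\lambda+g(u)]_+\\ \min\{\lambda,-g(u)\}\end{bmatrix}.$$
We call $\|T(x)\|$ the *KKT residual*. It bounds the constraint violation $\|[g(u)]_+\|$.

**Lemma 1.** *Each $\tilde J_i$ is convex in the decision of player $i$. The map $T$ is monotone and locally Lipschitz, and $T^{-1}(0)=\mathcal A$.*

*Proof.* See Appendix A. ∎

The Lyapunov function in [1] measures a distance to an unknown equilibrium, so the players cannot check whether a step decreases it. We use a function of $x$ and $T(x)$ only. For $\xi,v\in\mathbb R$, let
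$$\kappa(\xi)=1+\big(\xi+\sqrt{1+\xi^2}\big)^4,\qquad \psi(\xi,v)=\tfrac14\kappa(\xi)[v]_+^4+\tfrac14\kappa(-\xi)[-v]_+^4 .$$
For $x,v\in\mathbb R^n$, let $\Psi(x,v)=\sum_k\psi(x_k,v_k)$ and $P=\nabla_v\Psi$, so that
$$P_k(x,v)=\kappa(x_k)[v_k]_+^3-\kappa(-x_k)[-v_k]_+^3 .$$
Finally, set
$$V(x)=\Psi(x,T(x)),\qquad U(x)=\sqrt{V(x)} .$$

**Lemma 2.** *The function $V$ is continuous, vanishes exactly on $\mathcal A$, and has compact sublevel sets.*

*Proof.* See Appendix A. ∎

Since $\kappa'>0$, the two partial derivatives of $\psi$ have the same sign. This gives strict descent even where the Jacobian of $T$ is skew-symmetric or zero.

**Theorem 1.** *Under the Standing Assumptions, $\mathcal A$ is UGAS for $\dot x=-P(x,T(x))$.*

*Proof.* See Appendix B. ∎

### 3.2 Steps with inexact information

We next consider a finite step computed from an arbitrary guess $z$ of $T(x)$.

**Lemma 3.** *For every closed ball $X\subset\mathbb R^n$ there are $c,C,\eta_0>0$ with the following property. Let $x,y\in X$ satisfy $y=x-hP(x,z)$, where $h\ge0$ and $z\in\mathbb R^n$. Put $\sigma=\|y-x\|$, $r=\|T(x)\|$, $e=\|z-T(x)\|$ and*
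$$\Phi(v)=\Psi(y,v)+3\Psi(x,z)-\langle P(x,z),v\rangle .$$
*Then:*

*(i) $V(y)-V(x)\le\Phi(T(y))$.*

*(ii) $V(y)-V(x)\le-c\sigma r^4+C\sigma(r+\sigma)^2(e+\sigma)$.*

*(iii) If $\|v-z\|\le\|z\|\le2r$, then $\Phi(v)\le-c\sigma\|z\|^4+C\|z\|^2(\|v-z\|+\sigma)^2$.*

*(iv) If $\|z-T(x)\|_\infty\le\eta_0U(x)$ and $\sigma\le\eta_0U(x)$, then $r/2\le\|z\|\le2r$ and $U(y)\le(1-c\sigma)U(x)$.*

*Proof.* See Appendix B. ∎

Inequality (i) contains no unknown constant, and $\Phi$ is convex and separable. A step can therefore be certified from lower and upper bounds on the components of $T(y)$.

## 4 Zeroth-order generalized Nash equilibrium seeking

### 4.1 Probing

Let $b(\tau)=\sin^3(\pi\tau)$ on $[0,1]$ and $b=0$ elsewhere. Then $b$ is $C^2$, so the demodulation signal $w=-b''/\int_0^1(b')^2$ is continuous.

A *round* lasts $2n$ time units, counted by a timer $\tau$. During a round with center $y\in\mathbb R^n$ and amplitude $a$, the players apply
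$$\hat x=y+a\sum_{k=1}^n\big(b(\tau-2k+2)-b(\tau-2k+1)\big)\mathbf e_k .$$
The coordinator computes $H(\hat x)$ from the measured constraint values and broadcasts it with the clock. Each player thus knows the value of its own cost $\tilde J_i(\hat x)$.

The owner $i(k)$ of coordinate $k$ demodulates the two half-waves into separate registers. For $\tau\in[0,2n]$, the flow is
$$\dot\tau=1,\qquad \dot{\overline d}_k=w(\tau-2k+2)\,\tilde J_{i(k)}(\hat x),\qquad \dot{\underline d}_k=-w(\tau-2k+1)\,\tilde J_{i(k)}(\hat x).\tag{2}$$
All other states are constant during flows. Jumps occur at $\tau=2n$, and every jump resets $\tau$, $\underline d$ and $\overline d$ to zero.

**Lemma 4.** *Let $L$ be a Lipschitz constant of $T$ on $y+a\mathbb B$. After a full round started with zero registers, $\underline d=a\underline v$ and $\overline d=a\overline v$, where*
$$T_k(y)-La\le\underline v_k\le T_k(y)\le\overline v_k\le T_k(y)+La\qquad\text{for all }k.$$

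*Proof.* See Appendix C. ∎

The amplitude is generated by a clock state $\mu=(\cos\pi\vartheta,\sin\pi\vartheta)\in\mathbb S^1$, with $\vartheta\in[-1,1]$. Fix any $\bar a>0$ and set
$$a=a(\mu)=\bar a\,2^{\,1-1/|\vartheta|},$$
with $a=0$ at $\vartheta=0$. This is a continuous function from $\mathbb S^1$ to $[0,\bar a]$. The state $\mu$ is updated by the rotation $R$ through the angle $\pi(\sqrt5-1)$.

**Lemma 5.** *For $\alpha\in(0,\bar a]$, let $W(\alpha)=\lceil24(1+\log_2(\bar a/\alpha))^2\rceil$. For every $\mu$, any $W(\alpha)$ consecutive terms of the sequence $(a(R^l\mu))_{l\ge0}$ include one in $[\alpha/2,\alpha]$.*

*Proof.* See Appendix C. ∎

Small amplitudes remove the bias, and the recurring larger ones correct the effect of measurement errors.

### 4.2 Broadcast-only algorithm

The system $\mathcal H_1$ has state $(x,\zeta,\underline d,\overline d,\tau,\mu)\in\mathbb R^{4n}\times[0,2n]\times\mathbb S^1$, where $\zeta$ estimates $T(x)$. It flows according to (2) with $y=x$. Given a gain $\varepsilon>0$, its jumps are
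$$
\begin{aligned}
x^+&=x-\varepsilon P(x,\zeta),\qquad \mu^+=R\mu,\\
\zeta_k^+&=\zeta_k+\min\{a,[\underline d_k/a-\zeta_k]_+\}-\min\{a,[\zeta_k-\overline d_k/a]_+\},
\end{aligned}\tag{3}
$$
with $\zeta^+=\zeta$ if $a=0$. Thus $\zeta_k$ moves by at most $a$ towards an interval that contains $T_k(x)$. Each player carries out its part of (3) locally.

Let $\mathcal A_1$ be the set of states reachable from those with $x\in\mathcal A$, $\zeta=\underline d=\overline d=0$ and $\tau=0$.

**Theorem 2.** *Let the Standing Assumptions hold and let $\bar a>0$. The set $\mathcal A_1$ is compact, and $x\in\mathcal A$ on it. It is asymptotically stable for $\mathcal H_1$ for every $\varepsilon>0$. For every compact set $K$ of initial states there is $\varepsilon^*>0$ such that $K$ lies in its basin of attraction for all $\varepsilon\in(0,\varepsilon^*]$.*

*Proof.* See Appendix D. ∎

### 4.3 Global algorithm

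To remove the gain, we test each step before taking it. The system $\mathcal H_2$ has the states of $\mathcal H_1$ and a mode $s\in\{0,1\}$. It flows according to (2) with the center
$$y=x-\frac{a\,P(x,\zeta)}{\|P(x,\zeta)\|+a^6},\tag{4}$$
where $y=x$ if $a=0$. When $s=0$, the jump keeps $x$ and $\mu$ and sets
$$\zeta^+=\tfrac12(\underline d+\overline d),\qquad s^+=1.\tag{5}$$
When $s=1$, the players evaluate
$$M=\sum_{k=1}^n\ \max_{d\in\{\underline d_k,\overline d_k\}}\Big(\psi(y_k,d)+3\psi(x_k,\zeta_k)-P_k(x,\zeta)\,d\Big),$$
and the jump is
$$x^+\in\begin{cases}\{y\},&M<0,\\ \{x,y\},&M=0,\\ \{x\},&M>0,\end{cases}\qquad \zeta^+=0,\quad s^+=0,\quad \mu^+=R\mu.\tag{6}$$

A *cycle* consists of two rounds. In the first, $\zeta=0$, so the players probe at $x$ and select a trial point. In the second, they probe at the trial point and accept it only if Lemma 3(i) certifies that $V$ does not increase.

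Each agent sends the coordinator its share of the sum $\|P(x,\zeta)\|^2$ after the first round, and its share of $M$ after the second. The coordinator broadcasts the totals.

We call a state of $\mathcal H_2$ *clean* if $\zeta=\underline d=\overline d=0$ and $\tau=s=0$. Let $\mathcal A_2$ be the set of states reachable from clean states with $x\in\mathcal A$. Our main result is the following.

**Theorem 3.** *Fix any $\bar a>0$. For every game that satisfies the Standing Assumptions, the set $\mathcal A_2$ is compact, and $x\in\mathcal A$ on it. It is UGAS for $\mathcal H_2$, and $\mathcal H_2$ is structurally robust.*

*Proof.* See Appendix E. ∎

**Theorem 4.** *In the setting of Theorem 3, let $K$ be a compact set of initial states. There are $C>0$ and $\delta^*>0$, depending on the game, $\bar a$ and $K$, with the following property. If the measurements of the $J_i$ and of $g$ carry arbitrary measurable additive errors bounded by $\delta\in[0,\delta^*]$, then every solution of $\mathcal H_2$ from $K$ satisfies*
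$$\|T(x(t,j))\|\le C\left(\frac{\log(2+t)}{\sqrt{1+t}}+\delta^{1/4}\sqrt{\log(2+1/\delta)}\right)$$
*on its whole domain. The last term is read as zero when $\delta=0$.*

*Proof.* See Appendix E. ∎

**Remark 1.** The algorithm does not use $\delta$. Since it is time-invariant and its initial state is arbitrary, Theorems 3 and 4 apply again, with no reset, after an abrupt change to another game in the class.

**Remark 2.** The dither cannot vanish on the attractor for all games. Consider any controller that sees the game only through measured values and, for every game in our class, renders UGAS a nonempty set on which the nominal decision is an equilibrium. Suppose that, for the single cost $J(u)=u^2$, the applied and nominal decisions agree on that set. A solution in the set then applies $u=0$ and measures $0$ forever. It is therefore also a solution for $J(u)=u^2+u$, whose minimizer is $-1/2$. This contradicts global attractivity.

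## 5 Examples

Two analytic examples show that the restrictions in [1] come from its algorithm and not only from its proof.

### 5.1 Steady-state bias

Let $J(u)=\exp(u)-u$, with minimizer $0$. The sinusoidal gradient estimate of [1] with amplitude $a$ has average $(2I_1(a)/a)\exp(u)-1$, where $I_1$ is the modified Bessel function. This average vanishes at $u=-\log(2I_1(a)/a)$, which is negative for every $a>0$. Under $\mathcal H_2$, the nominal decision converges to $0$ for every $\bar a$.

### 5.2 Spurious equilibria

Let $J_1=u_1u_2=-J_2$ and $g(u)=\operatorname{col}(1-u_1,\,u_2-1)$. The only KKT point is $u=\lambda=(1,1)$. The multiplicative dual dynamics of [1] never leave $\lambda=0$, and the infeasible origin is an equilibrium of its full-information system. Theorems 1 and 3 give convergence to the KKT point from every initial state.

## 6 Conclusion

In monotone games with locally Lipschitz gradients and a nonempty bounded KKT set, one time-invariant zeroth-order algorithm achieves exact, global and robust stability, given a common clock and scalar messages to a coordinator. We do not know whether the global result holds without these messages, and we do not claim that the exponents in Theorem 4 are optimal.

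## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** The function $\xi\mapsto[\xi]_+^2$ is convex and nondecreasing, so $H$ is convex in $u$. It is separable in $\lambda$, and $\partial H/\partial\lambda_j=\max\{g_j(u),-\lambda_j\}$ is nonincreasing in $\lambda_j$. Hence $H$ is concave in $\lambda$, which proves the first claim.

The saddle operator $\operatorname{col}(\nabla_uH,-\nabla_\lambda H)$ of a convex–concave function is monotone. The map $T$ is its sum with the monotone map $\operatorname{col}(F,0)$. Local Lipschitz continuity follows from the formula for $T$.

Finally, $\min\{\lambda,-g(u)\}=0$ is equivalent to the last three conditions in $\mathcal A$, and it implies $[\lambda+g(u)]_+=\lambda$. Thus $T^{-1}(0)=\mathcal A$. ∎

**Lemma 2.** Only the boundedness of the sublevel sets needs proof. Since $\kappa(\xi)\ge\max\{1,[\xi]_+^4\}$, we have
$$4\psi(\xi,v)\ge\max\{v^4,[\xi v]_+^4\}.$$
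Suppose that $V(x^l)$ is bounded while $\|x^l\|\to\infty$. Then, for some $B$, we have $\|T(x^l)\|\le B$ and $\langle T(x^l),x^l\rangle\le B$ for all $l$. Pass to a subsequence along which $x^l/\|x^l\|\to p$.

For every $z\in\mathbb R^n$, monotonicity gives
$$\langle T(z),x^l-z\rangle\le\langle T(x^l),x^l-z\rangle\le B(1+\|z\|).$$
Dividing by $\|x^l\|$ and taking the limit yields $\langle T(z),p\rangle\le0$.

Let $x^*\in\mathcal A$, $t\ge0$ and $x_t=x^*+tp$. Since $\langle T(z),z-x^*\rangle\ge0$, we get $\langle T(z),z-x_t\rangle\ge0$ for every $z$. Taking $z=x_t-hT(x_t)$, dividing by $h$ and letting $h\downarrow0$ gives $T(x_t)=0$. So $\mathcal A$ contains a ray, contrary to Standing Assumption 3. ∎

## Appendix B. Proofs of Theorem 1 and Lemma 3

Fix a closed ball $X$. From now on, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the game and $X$ and, in Appendices D and E, on $\bar a$ and the chosen level $\bar\rho$.

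The function $\Psi$ is $C^2$, convex in $v$, and positively homogeneous of degree four in $v$. Moreover,
$$\partial_\xi\psi\,\partial_v\psi=\tfrac14(\kappa\kappa')(\xi)[v]_+^7+\tfrac14(\kappa\kappa')(-\xi)[-v]_+^7 .$$
Hence, for $x\in X$ and $v\in\mathbb R^n$,
$$
\begin{gathered}
\Psi\ge c\|v\|^4,\qquad \|P\|\ge c\|v\|^3,\qquad \langle\nabla_x\Psi,P\rangle\ge c\|v\|^4\|P\|,\\
\|\partial_x^i\partial_v^j\Psi\|\le C\|v\|^{4-j}\quad(i+j\le2).
\end{gathered}\tag{7}
$$
In particular, $c\|T\|^2\le U\le C\|T\|^2$ on $X$. The function $V^{1/4}$ is the 4-norm of the vector with entries $(\kappa(\pm x_k)/4)^{1/4}[\pm T_k(x)]_+$. So $V^{1/4}$ and $U$ are Lipschitz on $X$.

**Theorem 1.** The vector field is locally Lipschitz. Along a solution, $t\mapsto T(x(t))$ is locally Lipschitz, and monotonicity gives $\langle\dot x,\frac{d}{dt}T(x)\rangle\ge0$ almost everywhere. Therefore, almost everywhere,
$$\dot V=-\langle\nabla_x\Psi,P\rangle-\big\langle\dot x,\tfrac{d}{dt}T(x)\big\rangle\le-\langle\nabla_x\Psi,P\rangle\le0 .$$
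The compact sublevel sets of $V$ are thus forward invariant, and maximal solutions are complete. On each such set, (7) gives $\dot V\le-cV^{7/4}$, so $V\to0$ uniformly. Lemma 2 and Fact 1 give UGAS. ∎

**Lemma 3.** The quantities $r$ and $\sigma$ are bounded for $x,y\in X$. Monotonicity gives
$$\langle P(x,z),T(y)-T(x)\rangle\le0,\tag{8}$$
which is trivial if $h=0$. From (7),
$$\langle\nabla_x\Psi(x,z),y-x\rangle\le-c\sigma\|z\|^4.\tag{9}$$
Euler's identity $\langle P(x,z),z\rangle=4\Psi(x,z)$ gives
$$\Phi(v)=\Psi(y,v)-\Psi(x,z)-\langle P(x,z),v-z\rangle.\tag{10}$$

(i) By convexity and (8),
$$V(x)\ge\Psi(x,z)+\langle P(x,z),T(x)-z\rangle\ge\Psi(x,z)+\langle P(x,z),T(y)-z\rangle .$$
Subtract this from $V(y)=\Psi(y,T(y))$ and use (10).

(ii) Suppose first that $e\le r/2$. Then $z$, $T(x)$ and $T(y)$ have norm at most $C(r+\sigma)$. Convexity, (8) and (7) give
$$
\begin{aligned}
\Psi(y,T(y))-\Psi(y,T(x))&\le\langle P(y,T(y))-P(x,z),\,T(y)-T(x)\rangle\\
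&\le C\sigma(r+\sigma)^2(e+\sigma).
\end{aligned}
$$
Taylor's formula in the first argument gives
$$\Psi(y,T(x))-\Psi(x,T(x))\le\langle\nabla_x\Psi(x,z),y-x\rangle+Cr^3e\sigma+Cr^4\sigma^2 .$$
Adding these bounds and using (9) with $\|z\|\ge r/2$ proves (ii).

Now suppose that $e>r/2$. Since $V^{1/4}$ is Lipschitz,
$$V(y)-V(x)\le C\sigma(r+\sigma)^3\le C\sigma(r+\sigma)^2(e+\sigma).$$
Also $\sigma r^4\le C\sigma r^2e$, so (ii) holds after enlarging $C$.

(iii) Expand $\Psi$ to second order at $(x,z)$ in (10). The segment from $z$ to $v$ lies in $2\|z\|\mathbb B$, so (7) and (9) give
$$\Phi(v)\le-c\sigma\|z\|^4+C\big(\|z\|^4\sigma^2+\|z\|^3\sigma\|v-z\|+\|z\|^2\|v-z\|^2\big).$$
The claim follows because $\|z\|\le2r$ is bounded.

(iv) Here $e+\sigma\le C\eta_0r^2$, which is at most $r/2$ for small $\eta_0$. This gives the bounds on $\|z\|$. For smaller $\eta_0$, part (ii) gives $V(y)\le V(x)-c\sigma r^4\le(1-c\sigma)V(x)$. Taking square roots completes the proof. ∎

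## Appendix C. Proofs of Lemmas 4 and 5

**Lemma 4.** The function $\gamma(\xi)=\tilde J_{i(k)}(y+\xi\mathbf e_k)$ is convex and $C^1$, with $\gamma'(\xi)=T_k(y+\xi\mathbf e_k)$. Only coordinate $k$ is dithered while its registers integrate. Since $b'(0)=b'(1)=0$, integration by parts gives
$$\pm\int_0^1w(\tau)\,\gamma(\pm ab(\tau))\,d\tau=a\,\frac{\int_0^1b'(\tau)^2\,\gamma'(\pm ab(\tau))\,d\tau}{\int_0^1b'(\tau)^2\,d\tau}.$$
So $\overline v_k$ is a weighted average of $\gamma'$ over $[0,a]$, and $\underline v_k$ is one over $[-a,0]$. The claim follows because $\gamma'$ is nondecreasing and $L$-Lipschitz on $[-a,a]$. ∎

**Lemma 5.** Normalize the circle to length one, so that $R$ is the shift by $\omega=(\sqrt5-1)/2$. Let $p=1+\log_2(\bar a/\alpha)\ge1$. The amplitude lies in $[\alpha/2,\alpha]$ on the arc $\vartheta\in[1/(p+1),1/p]$. This arc has length $1/(2p(p+1))\ge1/(4p^2)$.

Choose a Fibonacci number $Q\in[12p^2,24p^2]$. Its predecessor $Q'$ is coprime to $Q$, and $|\omega-Q'/Q|\le Q^{-2}$. Hence any $Q$ consecutive points of an orbit can be matched, within distance $1/Q$, to the $Q$ points of a grid with spacing $1/Q$.

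The arc has length at least $3/Q$, so its middle third contains a grid point. The matching orbit point lies in the arc. ∎

## Appendix D. Proof of Theorem 2

The jump map (3) is continuous, also at $a=0$, because $|\zeta_k^+-\zeta_k|\le a$. The hybrid basic conditions therefore hold. During flows the registers integrate bounded signals, so maximal solutions are complete.

After the first jump, every round starts with zero registers. Index these rounds by $l\ge0$, with values $x^l,\zeta^l,a_l$. Set
$$U_l=U(x^l),\qquad E_l=\|\zeta^l-T(x^l)\|_\infty,\qquad \sigma_l=\varepsilon\|P(x^l,\zeta^l)\|.$$

**Step 1: one round.** Fix $\bar\rho>0$. Let $X$ be a closed ball containing $\{U\le2\bar\rho\}+(\bar a+1)\mathbb B$, and let $L\ge1$ be a Lipschitz constant of $T$ on $X$. Define
$$\Gamma_a(E)=\min\{E,\max\{La,E-a\}\}.$$
This function of $E$ is nondecreasing, 1-Lipschitz and at most $E$.

The update (3) moves $\zeta_k$ towards $[\underline v_k,\overline v_k]$ by $a$, stopping if it reaches that interval. By Lemma 4, whenever $U_l\le2\bar\rho$ and $\sigma_l\le1$,
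$$E_{l+1}\le\Gamma_{a_l}(E_l)+L\sigma_l,\qquad |U_{l+1}-U_l|\le C_0\sigma_l,\tag{11}$$
where $C_0>0$ is a Lipschitz constant of $U$ on $X$.

**Step 2: one window.** Let $\eta=\min\{\eta_0/8,\bar a/\bar\rho\}$, with $\eta_0$ from Lemma 3, and define
$$S(\rho)=\{(x,\zeta):U(x)\le\rho,\ \|\zeta-T(x)\|_\infty\le\eta\rho\}.$$
For $\rho\in(0,\bar\rho]$, put $\alpha=\eta\rho/(2L)$ and $W=W(\alpha)$. On $S(2\rho)$ we have $\|\zeta\|\le C\sqrt\rho$, so the step length is at most $C_1\varepsilon\rho^{3/2}$. Assume that
$$C_1\varepsilon\sqrt\rho\;W\!\left(\frac{\eta\rho}{2L}\right)\le\chi:=\min\left\{\frac{\eta}{8L^2},\frac1{4C_0},\frac1{\bar\rho}\right\}.\tag{12}$$

Let $(x^l,\zeta^l)\in S(\rho)$. By induction using (11), the state stays in $S(2\rho)$ for the next $W$ rounds. Indeed, their steps have total length at most $\chi\rho\le1$. They therefore change $U$ by at most $\rho/4$ and add at most $\alpha/4$ to $E$.

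By Lemma 5, one of these rounds has amplitude in $[\alpha/2,\alpha]$. The properties of $\Gamma_a$ then give
$$E_{l+W}\le\max\{L\alpha,\eta\rho-\alpha/2\}+\alpha/4=\eta\Big(\rho-\frac{\rho}{8L}\Big).$$

If $U_l\le\rho/2$, then $U_{l+W}\le3\rho/4$. Otherwise $U\ge\rho/4$ throughout the window, so $E\le2\eta\rho\le\eta_0U$ and $\sigma\le\chi\rho\le\eta_0U$ in each round. Lemma 3(iv) and (7) then give $\sigma\ge c\varepsilon\rho^{3/2}$, and each step reduces $U$ by at least $c\varepsilon\rho^{5/2}$. In both cases,
$$(x^{l+W},\zeta^{l+W})\in S\big(\rho-\min\{\rho/(8L),\,c\varepsilon\rho^{5/2}\}\big).$$

Suppose that (12) holds for all $\rho\in(0,\rho_1]$, where $\rho_1\le\bar\rho$. Iterating the last inclusion and using Lemma 2 shows that $(x^l,\zeta^l)\to\mathcal A\times\{0\}$ uniformly from $S(\rho_1)$.

The function $\rho\mapsto\sqrt\rho\,W(\eta\rho/(2L))$ is bounded on $(0,\bar\rho]$ and tends to zero as $\rho\to0$. So a suitable $\rho_1>0$ exists for every $\varepsilon$, and $\rho_1=\bar\rho$ is allowed when $\varepsilon$ is small.

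**Step 3: stability.** By Lemma 4, a round started with zero registers at $(x,\zeta)\in\mathcal A\times\{0\}$ leaves $(x,\zeta)$ unchanged. The state during round $l$ is a continuous function of $(x^l,\zeta^l,\mu,\tau)$. Hence $\mathcal A_1$ is a continuous image of $\mathcal A\times\mathbb S^1\times[0,2n]$. It is compact, no solution leaves it, and $x\in\mathcal A$ on it.

The state after the first jump depends continuously on the initial state, and $S(\rho_1)$ is a neighborhood of $\mathcal A\times\{0\}$. By Step 2, solutions from a neighborhood of $\mathcal A_1$ converge to it uniformly. Fact 1 gives asymptotic stability.

**Step 4: the basin.** Let $K$ be compact and $\varepsilon\le1$. Then $(x^0,\zeta^0)$ lies in a compact set independent of $\varepsilon$. Choose $\bar\rho,\bar E>0$ so that $U\le\bar\rho/2$ and $E\le\bar E$ on this set. Put $\alpha=\eta\bar\rho/(2L)$ and $l_0=\lceil2\bar E/\alpha\rceil W(\alpha)$.

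As long as $U\le\bar\rho$ and $E\le\bar E+1$, each step has length at most $C_K\varepsilon$, with $C_K$ independent of $\varepsilon$. By (11), these two bounds persist for $l_0$ rounds if $\varepsilon$ is small. At least $2\bar E/\alpha$ of those rounds have amplitude in $[\alpha/2,\alpha]$. Therefore, for small $\varepsilon$,
$$E_{l_0}\le L\alpha+LC_Kl_0\varepsilon\le\eta\bar\rho .$$
The state thus reaches $S(\bar\rho)$, and Step 2 applies. ∎

## Appendix E. Proofs of Theorems 3 and 4

The center (4) is continuous in the state, also at $a=0$, because $\|y-x\|\le a$. So the flow map and $M$ are continuous, and the jump map (5)–(6) is outer semicontinuous and locally bounded. The hybrid basic conditions hold, and maximal solutions are complete as in Appendix D.

Every maximal solution, with or without measurement errors, reaches a clean state within two jumps and $4n$ time units. Meanwhile $x$ moves by at most $\bar a$. Given $K$, choose $\bar\rho>0$ such that $U\le\bar\rho$ within distance $\bar a$ of the $x$-projection of $K$. Let $X$ be a closed ball containing $\{U\le2\bar\rho\}+2\bar a\mathbb B$.

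On $X$, measurement errors of size $\delta\le1$ perturb each $\tilde J_i$, and hence each register, by at most $C\delta$. Multiplying $\delta$ by a constant changes only $C$ and $\delta^*$ in Theorem 4. We may therefore assume that each register is perturbed by at most $\delta\le1$ per round.

**Lemma 6.** *There are $c,C,\eta>0$ with the following property. Let a cycle with amplitude $a$ start from a clean state with $U(x)\le2\bar\rho$ and end at $x^+$. Then:*

*(a) $U(x^+)\le U(x)+C\delta$.*

*(b) If $\sqrt\delta\le a\le\eta U(x)$, then $U(x^+)\le(1-ca)U(x)$.*

*Proof.* If $a=0$, then $x^+=x$ and both claims hold. Let $a>0$, $\nu=\delta/a$ and $z=\zeta/a$, where $\zeta$ is produced by (5). By homogeneity, the trial point is
$$y=x-hP(x,z),\qquad h=\frac{a}{\|P(x,z)\|+a^3}.$$
We use the notation $\sigma,r,e,\Phi$ of Lemma 3, and note that $\sigma\le a$.

Let $Z$ be the box whose $k$-th side has endpoints $\underline d_k/a$ and $\overline d_k/a$, taken at the end of the second round. Lemma 4 gives
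$$e\le C(a+\nu),\qquad \|v-z\|\le C(a+\nu)\quad\text{for all }v\in Z\cup\{T(y)\}.\tag{13}$$
Each $T_k(y)$ is a convex combination of the two error-free endpoints. The same combinations of the perturbed endpoints give a point $v^*\in Z$ with $\|v^*-T(y)\|_\infty\le\nu$. By homogeneity, separability and convexity,
$$M=a^4\max_{v\in Z}\Phi(v).\tag{14}$$

(b) Here $\nu\le a\le C\eta r^2$, and in particular $r>0$. For small $\eta$, (13) shows that Lemma 3(iv) applies, so $r/2\le\|z\|\le2r$. Since $r$ is bounded, reducing $\eta$ also ensures that $\|v-z\|\le\|z\|$ on $Z$ and that $\|P(x,z)\|\ge a^3$. The last inequality gives $\sigma\ge a/2$.

By Lemma 3(iii), for sufficiently small $\eta$,
$$\Phi(v)\le-car^4+Cr^2a^2<0\qquad\text{for all }v\in Z.$$
So $M<0$ and $x^+=y$. Lemma 3(iv) now gives (b).

(a) We may assume that $x^+=y$ and $M\le0$. It suffices to prove
$$V(y)\le V(x)+C\delta(r^2+\delta),\tag{15}$$
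because $r^2\le CU(x)$ then gives $V(y)\le(U(x)+C\delta)^2$.

Suppose first that $a^2\le\delta$. Then $\sigma\le\sqrt\delta$ and $\sigma(e+\sigma)\le C(a^2+\delta)\le C\delta$. So (15) follows from Lemma 3(ii).

Now suppose that $a^2>\delta$, so that $\nu\le\min\{a,\sqrt\delta\}$. By (14), $\Phi(v^*)\le0$. Combining this with (8) and (7) gives
$$\Psi(y,v^*)+3\Psi(x,z)\le\langle P(x,z),v^*\rangle\le C\|z\|^3(r+\nu).$$
By (7), it follows first that $\|z\|\le C(r+\nu)$, and then that $\|v^*\|$ and $\|T(y)\|$ are at most $C(r+\nu)$. Lemma 3(i), the convexity of $\Phi$, (7) and (13) now give
$$
\begin{aligned}
V(y)-V(x)&\le\Phi(T(y))\le\Phi(v^*)+\langle P(y,T(y))-P(x,z),\,T(y)-v^*\rangle\\
&\le C(r+\nu)^2a\nu=C\delta(r+\nu)^2 .
\end{aligned}
$$
Since $\nu^2\le\delta$, this proves (15). ∎

**Theorem 4.** Reduce $\eta$ so that $\eta\bar\rho\le\bar a$. Let $U_l$ be the value of $U$ at the $l$-th clean state, so that $U_0\le\bar\rho$. Write $\ell(\rho)=\log(2+1/\rho)$ and
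$$\rho_\delta=\Lambda\sqrt\delta\,\ell(\delta),$$
with $\rho_\delta=0$ for $\delta=0$. The constant $\Lambda$ is fixed below. We then take $\delta^*$ so small that $\rho_\delta\le\bar\rho$ for all $\delta\le\delta^*$.

Let $\rho\in(0,\bar\rho]$ with $\rho\ge\rho_\delta$, and suppose that $U_l\le\rho$. Consider the next $W=W(\eta\rho/2)\le C\ell(\rho)^2$ cycles. With $c$ from Lemma 6(b), put
$$c_1=\min\{c\eta/16,\ 1/(4\bar\rho)\}.$$

For large $\Lambda$, we have $\sqrt\delta\le\eta\rho/4$ and $\delta\le\rho$. Since $\ell$ is decreasing, the increments allowed by Lemma 6(a) sum over the window to at most
$$C\delta\,\ell(\rho)^2\le C\rho^2/\Lambda^2 .$$
Fix $\Lambda$ so that this is at most $c_1\rho^2$. By induction, $U\le2\rho$ throughout the window, and Lemma 6 applies to each of its cycles.

By Lemma 5, one of these cycles has amplitude in $[\eta\rho/4,\eta\rho/2]$. If $U\ge\rho/2$ at its start, Lemma 6(b) reduces $U$ by at least $2c_1\rho^2$. Otherwise $U<\rho/2\le\rho-2c_1\rho^2$ already holds at its start. In both cases,
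$$U_{l+W}\le\rho-c_1\rho^2.\tag{16}$$

Fix a positive target $\rho^*\in[\rho_\delta,\bar\rho]$. Apply (16) repeatedly, starting from $\rho=\bar\rho$ and replacing $\rho$ by $\max\{\rho^*,\rho-c_1\rho^2\}$ after each window. Each window that does not reach $\rho^*$ increases $1/\rho$ by at least $c_1$, and every window has at most $C\ell(\rho^*)^2$ cycles. Hence $U_l\le2\bar\rho$ for all $l$, and
$$U_l\le2\rho^*\qquad\text{for all }l\ge C_2\,\ell(\rho^*)^2/\rho^*.\tag{17}$$

For $l\ge1$, take
$$\rho^*=\max\Big\{\rho_\delta,\ C_3\frac{\log^2(2+l)}{1+l}\Big\},\qquad C_3=\max\{1,8C_2\}.$$
Then $\ell(\rho^*)\le2\log(2+l)$, so the condition on $l$ in (17) holds. If $\rho^*>\bar\rho$ or $l=0$, we use $U_l\le2\bar\rho$ instead. In all cases,
$$U_l\le C\left(\frac{\log^2(2+l)}{1+l}+\sqrt\delta\,\ell(\delta)\right).\tag{18}$$
Each cycle lasts $4n$ time units, $x$ is constant within it, and $\|T\|^2\le CU$ on $X$. Before the first clean state, $U\le\bar\rho$ and $t\le4n$. This proves Theorem 4. ∎

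**Theorem 3.** Let $\delta=0$. For a cycle started at a clean state with data $(x,\mu)$, let $\Theta_s(x,\mu,\tau)$ be the state in mode $s$ at timer value $\tau$. By (2), (4) and (5), the maps $\Theta_0$ and $\Theta_1$ are continuous.

By Lemma 6(a), such a cycle with $x\in\mathcal A$ ends at a clean state with $x^+\in\mathcal A$. Therefore
$$\mathcal A_2=\bigcup_{s\in\{0,1\}}\Theta_s\big(\mathcal A\times\mathbb S^1\times[0,2n]\big).$$
This set is compact, no solution leaves it, and $x\in\mathcal A$ on it.

For every compact $K$, (18) and Lemma 2 show that $\|x\|_{\mathcal A}\to0$ uniformly over solutions from $K$. The maps $\Theta_s$ are uniformly continuous on $X\times\mathbb S^1\times[0,2n]$, so the full state converges uniformly to $\mathcal A_2$. Jumps are $2n$ time units apart, so this convergence is also uniform in $t+j$. Fact 1 now gives UGAS and structural robustness. ∎
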